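# Beyond DPER: Optimal Covariance Estimation for Randomly Missing Data in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods such as DPER estimate each covariance from two features at a time. We determine exactly what this loses, and how to recover it, when the number of features is proportional to the sample size. For Gaussian data whose covariance matrix has a general spectrum and uniformly random eigenvectors, we find the limiting error of the best possible covariance estimator and of the best possible imputation. For covariance estimation, deleting entries at random costs exactly as much as adding white noise to the complete data. The noise variance is the unique root of a scalar equation. DPER corresponds to a strictly larger variance unless the limiting spectrum is a single point. Finally, a simple algorithm comes within any fixed tolerance of both optimal errors, using a number of singular value decompositions that does not grow with the data.

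## 1. Introduction

When entries of a data set are missing, a covariance matrix can be estimated directly from the available pairs. Nguyen et al. [1] proposed such a method, DPER, which solves one cubic equation for each pair of features. They observed that it applies even when features outnumber samples. They also noted that it ignores the information in the remaining features, and left the use of that information for future research.

In fixed dimension, the full likelihood extracts this information. When the number of features $p$ is comparable to the sample size $n$, classical efficiency theory no longer applies. For complete data its replacement is the nonlinear shrinkage theory of Ledoit and Péché [10] and Ledoit and Wolf [11]. That theory relies on rotational symmetry, which a pattern of missing entries destroys.

In this paper, we obtain the corresponding theory for randomly missing data. Our contributions are the following.

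(i) We compute the exact limiting Frobenius error of the optimal covariance estimator, and the exact optimal imputation error. The lower bounds cover all estimators, whatever their computational cost.

(ii) We prove that a polynomial-time algorithm attains both limits. There is no gap between what is statistically and computationally possible, at any missing rate.

(iii) We compute the error of DPER, including after optimal shrinkage of its eigenvalues, and show that it is strictly larger.

Section 2 reviews earlier work. Section 3 states the theorems and the algorithm, Section 4 discusses their consequences, and Section 5 concludes. The proofs are in the appendices.

## 2. Related works

The first group of results concerns estimators built from available pairs. Lounici [2] and Cai and Zhang [3] obtained minimax rates, and [4, 5] treat more general missing patterns. These results hold up to constant or logarithmic factors. When $p$ is proportional to $n$, the whole difference between methods lies in those factors. Exact asymptotics are known for the spectrum of the pairwise matrix [6], and for spectral methods in models with finitely many spikes [7].

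The second group concerns fully observed matrices. It includes nonlinear shrinkage [10, 11] and the denoising of rotationally invariant matrices [12]. We use the limit formulas of [8–10], which are stated in Section 3.1.

The third group concerns partial observations of a matrix whose rank is proportional to its size. Matrix completion in this regime was studied by heuristic methods in [13]. The closest results are [14, 15], which reduce matrix sensing to denoising at an effective noise level. There, each measurement is a dense random combination of the entries, whereas here it is a single entry. To our knowledge, the optimal errors for entrywise missingness had not been established.

Our methods also have precedents. The algorithm follows the design of orthogonal approximate message passing [16], which was applied to low-rank recovery in [17]. We analyze it with graph matrices [18], in the spirit of the diagram expansions of [19]. Proving optimality by integrating an algorithmic bound is the area argument of coding theory; see [20]. The main new steps are the exact analysis under an entrywise mask, the uniqueness of the fixed point for every spectrum, and the passage from optimal imputation to optimal covariance estimation.

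Throughout, $\circ$ is the entrywise product and $h$ is differential entropy. For random $n\times p$ matrices we write
$$\langle A,B\rangle=\frac{\mathbb E\operatorname{tr}(AB^\top)}{np},\qquad \|A\|^2=\langle A,A\rangle,\qquad S(A)=\frac{A^\top A}{n}.$$
A function is *admissible* if it is continuous and constant on each side of some bounded interval. We use the entropy power inequality, Stam's inequality and de Bruijn's identity [21], and the Gaussian logarithmic Sobolev inequality [22].

## 3. Methodology

### 3.1. The model and a noisy benchmark

Let $p/n\to\gamma\in(0,\infty)\setminus\{1\}$. We make three assumptions.

1. $\Sigma=U\Lambda U^\top$, where $U$ is a uniformly random orthogonal matrix. The matrix $\Lambda$ is deterministic and diagonal, with entries in $[a,b]\subset(0,\infty)$. Their empirical law converges to a law $H$, normalized to have mean 1.
2. Given $\Sigma$, the $n$ samples are independent $N(\mu,\Sigma)$ vectors. We denote by $X$ the $n\times p$ matrix of samples with $\mu$ subtracted.
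3. Each entry is observed independently with probability $q\in(0,1)$. The $0/1$ mask $M$ is independent of $(\Sigma,X)$. We put $\theta=(1-q)/q$.

The *noisy model at level $t>0$* has no missing entries. One observes $\tilde Y_t=X+\sqrt t\,\tilde G$, where $\tilde G$ is an independent standard Gaussian matrix. Its rows have covariance $T=\Sigma+tI$, with limiting spectrum $H_t$, the shift of $H$ by $t$.

We recall the following facts [8–10]. For $z$ in the upper half-plane, the equation
$$z=-\frac1m+\gamma\int\frac{\tau\,dH_t(\tau)}{1+\tau m}\tag{1}$$
has a unique solution $m(z)$ in that half-plane. It is the Stieltjes transform of the limiting spectrum of $\tilde Y_t\tilde Y_t^\top/n$. It extends continuously to $\mathbb R\setminus\{0\}$, and also to $0$ if $\gamma>1$. For continuous $f,g$ of polynomial growth,
$$p^{-1}\operatorname{tr}\big[f(S(\tilde Y_t))\,g(T)\big]\longrightarrow\mathbb E_t[f(\lambda)g(\tau)].\tag{2}$$
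This holds in every $L^r$, $r<\infty$, because the operator norms have bounded moments. Under $\mathbb E_t$, the pair $(\lambda,\tau)$ has law
$$\mathbf 1_{\lambda>0}\frac{\tau\operatorname{Im}m(\lambda)}{\pi\lambda|1+\tau m(\lambda)|^2}\,d\lambda\,dH_t(\tau)+\mathbf 1_{\gamma>1}\frac{\delta_0(d\lambda)\,dH_t(\tau)}{1+\tau m(0)}.$$
On $(0,\infty)$, the variable $\lambda$ has density $\rho=\operatorname{Im}m/(\pi\gamma)$, with compact support away from zero. On this support,
$$d_t(\lambda):=\mathbb E_t[\tau\mid\lambda]=\frac1{\lambda|m(\lambda)|^2},\qquad k_t(\lambda):=\mathbb E_t[\tau^{-1}\mid\lambda]=\frac{\gamma-1}{\lambda}-2\operatorname{Re}m(\lambda).\tag{3}$$
If $\gamma>1$, then $\lambda=0$ has probability $1-1/\gamma$, and $d_t(0)=1/((\gamma-1)m(0))$.

Extend $d_t$ and $1/k_t$ to admissible functions with values in $[a+t,b+t]$, and define
$$J(t)=\mathbb E_t\frac1{d_t(\lambda)},\qquad R(t)=\mathbb E_t\big(\tau-d_t(\lambda)\big)^2.$$
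Thus $R(t)$ is the limiting error of the shrinkage estimator $d_t(S(\tilde Y_t))-tI$ in the noisy model. Since $\mathbb E_td_t=1+t$,
$$\frac1{1+t}\le J(t)\le\frac1{a+t}.\tag{4}$$

### 3.2. The optimal errors

**Theorem 3.1.** *The function $t\mapsto tJ(t)$ is a strictly increasing bijection from $(0,\infty)$ onto $(0,1)$. Hence the equation*
$$tJ(t)=1-q\tag{5}$$
*has a unique solution $t_*$, and $a\theta\le t_*\le\theta$.*

Our main result is that $t_*$ is the exact cost of the missing entries.

**Theorem 3.2.** *Let the infima below range over all functions of the mask and the observed entries, with $\mu$ and $\Lambda$ known. Then*
$$\inf_{\hat\Sigma}\frac1p\,\mathbb E\|\hat\Sigma-\Sigma\|_F^2\longrightarrow R(t_*),\tag{6}$$
$$\inf_{\hat X}\mathbb E\big[(\hat X_{11}-X_{11})^2\mid M_{11}=0\big]\longrightarrow t_*/\theta.\tag{7}$$

The proofs are in Appendices B and D. They use two lemmas, proved in Appendix A.

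**Lemma 1.** *Let $Y=\tilde Y_t$ and $S=S(Y)$. Let $\xi$ be minus the gradient of the logarithm of the marginal density of $Y$, evaluated at $Y$.*

*(a) $\|\xi-Yk_t(S)\|\to0$ and $\|\xi\|^2\to\mathbb E_t[\lambda k_t(\lambda)^2]=J(t)$.*

*(b) If $y$ is the last row of $Y$ and $Y_-$ consists of the other rows, then $h(y\mid Y_-)/p\to\frac12\mathbb E_t\log(2\pi e\,d_t)$.*

*(c) $p^{-1}\mathbb E\big\|\mathbb E[T\mid Y]-d_t(S)\big\|_F^2\to0$.*

*(d) For continuous $f$, the quantity $\mathbb E_tf(d_t(\lambda))$ is jointly continuous in $(\gamma,t,H)$.*

**Lemma 2.** *Let $x\in\mathbb R^N$ be a mixture of centered Gaussian vectors whose covariance eigenvalues lie in $[a,b]$. Let $\Omega$ contain each coordinate independently with probability $q$, and let $g$ be standard Gaussian, with $x,\Omega,g$ independent. For every $t>0$,*
$$h(x_\Omega\mid\Omega)\le h(x+\sqrt t\,g)+Nc(q,t),$$
*where $2c(q,t)=q\log q+(1-q)\log(1-q)-(1-q)\log(2\pi et)$.*

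### 3.3. An optimal algorithm

**Algorithm 3.1.**

*Input:* the incomplete data, the parameters $q,\gamma,H$, and a number of steps $L$.

*Output:* a covariance estimate $\hat\Sigma_L$, and imputations $\hat X_L$ of the centered missing entries.

1. Center each feature by the mean of its available entries. Let $X^{\rm obs}$ be the resulting matrix, with zeros in the missing positions.
2. Set $\hat X_0=0$ and $t_0=\theta$.
3. For $0\le j\le L$, compute
$$Y_j=\hat X_j+\frac{X^{\rm obs}-M\circ\hat X_j}{q},\qquad S_j=S(Y_j),\qquad\hat\Sigma_j=d_{t_j}(S_j)-t_jI,$$
$$\hat X_{j+1}=Y_j-\frac{Y_jk_{t_j}(S_j)}{J(t_j)},\qquad t_{j+1}=\theta\Big(\frac1{J(t_j)}-t_j\Big).$$

**Theorem 3.3.** *We have $t_j\downarrow t_*$. For each fixed $j$,*
$$\frac1p\mathbb E\|\hat\Sigma_j-\Sigma\|_F^2\to R(t_j),\qquad\frac{\|(1-M)\circ(\hat X_j-X)\|^2}{1-q}\to\frac{t_j}{\theta}.$$
*Moreover, for every admissible $\varphi$,*
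$$\frac1p\mathbb E\operatorname{tr}\varphi(S_j)\to\mathbb E_{t_j}\varphi(\lambda),\qquad\frac1p\mathbb E\operatorname{tr}[\varphi(S_j)\Sigma]\to\mathbb E_{t_j}[\varphi(\lambda)(\tau-t_j)].\tag{8}$$

The proof is in Appendix C. By continuity of $R$, a fixed number of steps brings both errors within any given tolerance of (6) and (7).

**Remark 3.1.** The law $H$ need not be known if $a$ and $b$ are. The spectrum of $S_0$ converges in probability to the law of $\lambda$ at level $\theta$ (Appendix C). By (1), that law depends continuously and injectively on $H$. Minimum-distance fitting over a slowly refined finite net therefore gives a consistent estimate $\hat H$.

By the proof of Lemma 1(d), the functions computed from $\hat H$ converge locally uniformly on $\{\rho>0\}$, and so does $d_t(0)$ when $\gamma>1$. They are also uniformly bounded. Induction using (C.1) shows that substituting $\hat H$ leaves the limits in Theorem 3.3 unchanged.

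### 3.4. The loss of DPER

DPER takes $\hat\sigma_{jj}$ to be the variance of the available entries of feature $j$. For a pair $(j,k)$, let $u,w,r$ be the two centered second moments and the cross moment over the rows where both are observed. Divide them by $\hat\sigma_{jj}$, $\hat\sigma_{kk}$ and $\sqrt{\hat\sigma_{jj}\hat\sigma_{kk}}$, respectively. The cubic of [1] then says that $\hat\sigma_{jk}=x\sqrt{\hat\sigma_{jj}\hat\sigma_{kk}}$, where
$$(r-x)(1+x^2)+(2-u-w)x=0.\tag{9}$$
The next result holds for any choice of real root.

**Theorem 3.4.** *For every admissible $\varphi$,*
$$\frac1p\mathbb E\|\varphi(\hat\Sigma^{\rm DPER})-\Sigma\|_F^2\longrightarrow\mathbb E_\theta\big(\varphi(\lambda-\theta)-(\tau-\theta)\big)^2.$$
*The limit is $\gamma/q^2$ when $\varphi$ is the identity on a sufficiently large interval. Its minimum over $\varphi$ is $R(\theta)$. Unless $H$ is a point mass, $t_*<\theta$ and $R(t_*)<R(\theta)$.*

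The proof is in Appendix E.

## 4. Results and discussion

DPER with optimal shrinkage has the same error as step zero of Algorithm 3.1. The later steps use the other features, and lower the effective noise from $\theta$ to $t_*$. By (7), the ratio $t_*/\theta$ is exactly the fraction of the variance of a missing entry that cannot be predicted.

This ratio can be arbitrarily small. Suppose that $\gamma<1$ and that $H$ puts mass $1-r$ at $a$, as in a model with $rp$ factors and residual variance $a$. The inverse Wishart mean gives $\mathbb E_t\lambda^{-1}=\mathbb E_t\tau^{-1}/(1-\gamma)$. By Lemma 1(a) and the Cauchy–Schwarz inequality,
$$J(t)\ge\frac{(\mathbb E_tk_t)^2}{\mathbb E_t\lambda^{-1}}\ge\frac{(1-\gamma)(1-r)}{a+t}.$$
Consequently, whenever the denominator is positive,
$$t_*\le\frac{a(1-q)}{(1-\gamma)(1-r)-(1-q)}.$$
For example, take $q=1/2$, $\gamma=r=0.1$ and $a=0.05$. DPER then works at noise level 1, while the optimal level is below $0.081$.

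A Bayes risk is a lower bound for a minimax risk. Hence (6) also bounds from below the minimax error over all pairwise normal distributions with spectrum $\Lambda$, which is the type of model assumed in [1].

## 5. Conclusion

We have found the optimal covariance and imputation errors for randomly missing Gaussian data in proportional dimension, an algorithm that attains them, and the loss incurred by DPER.

The results have limitations. They are asymptotic, and we report no experiments. They assume joint normality and a common observation probability. They also average over the eigenvectors of $\Sigma$, so they do not describe matrices with special coordinate structure, such as sparse ones. Unequal missing rates and the optimal estimation of $\mu$ are not treated here.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1. Proof of Lemma 1

***The posterior mean preserves the order of singular values.*** Differentiating the density of $Y$ in two ways gives
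$$\xi=YK=\frac{Y-\mathbb E[X\mid Y]}t,\qquad K=\mathbb E[T^{-1}\mid Y].\tag{A.1}$$
The map $y\mapsto\mathbb E[X\mid Y=y]$ is the gradient of the convex function
$$y\mapsto t\log\mathbb E\exp\big(\operatorname{tr}(yX^\top)/t-\|X\|_F^2/(2t)\big).$$
This function is invariant under left and right orthogonal transformations. Invariance under sign changes shows that its gradient at a diagonal matrix is diagonal. Apply monotonicity of the gradient to a transposition of two diagonal entries, and to the sign change of one. If $Y=\sum_is_iu_iv_i^\top$ with $0<s_1<s_2<\cdots$, we obtain
$$\mathbb E[X\mid Y]=\sum_if_iu_iv_i^\top,\qquad0\le f_1\le f_2\le\cdots.\tag{A.2}$$

***The limit of $\xi$.*** Put $\lambda_i=s_i^2/n$. By (A.1),
$$f_i/\sqrt n=\sqrt{\lambda_i}\,(1-t\,v_i^\top Kv_i)\le\sqrt{\lambda_i}.$$
Take conditional expectations given $Y$ in (2). For every interval $I\subset(0,\infty)$,
$$\frac1p\sum_{\lambda_i\in I}\frac{f_i}{\sqrt n}\longrightarrow\int_I\sqrt\lambda\,(1-tk_t(\lambda))\rho(\lambda)\,d\lambda\quad\text{in }L^2.$$
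Cover the support of $\rho$ by finitely many disjoint intervals, each of length and mass at most $\varepsilon$. By (A.2), the oscillations of $f_i/\sqrt n$ on these intervals add up to at most $\max_i\sqrt{\lambda_i}$. Replacing each value by its interval average therefore has mean squared error $O(\varepsilon)$. Since $k_t$ is continuous, letting $\varepsilon\to0$ proves $\|\xi-Yk_t(S)\|\to0$. In particular, $\|\xi\|^2\to J_1:=\mathbb E_t[\lambda k_t^2]$.

***The identity $J_1=J(t)$.*** Regard $y$ as a column vector and write $S=S_-+yy^\top/n$. Minus the conditional score of $y$ given $Y_-$ is $Ky$. For an admissible or polynomial function $\psi$, integration by parts gives $\mathbb E[(Ky)^\top\psi(S_-)y]=\mathbb E\operatorname{tr}\psi(S_-)$. Exchangeability of the rows and (2) now give
$$\frac1p\mathbb E|Ky-\psi(S_-)y|^2\longrightarrow J_1-J(t)+\mathbb E_t\big[d_t(\psi-1/d_t)^2\big].\tag{A.3}$$
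Choosing $\psi=1/d_t$ shows that $J_1\ge J(t)$.

Conversely, choose a polynomial $\kappa$ with $\limsup\|\xi-Y\kappa(S)\|\le\varepsilon$. Expand $\kappa(S_-+yy^\top/n)y$ as a combination of the vectors $S_-^ly$. Its coefficients are polynomials in the quadratic forms $y^\top S_-^ly/n$. These converge to constants in every $L^r$, by (2) and the concentration of Gaussian quadratic forms.

Thus $\mathbb E|\kappa(S)y-\psi(S_-)y|^2=o(p)$ for some deterministic polynomial $\psi$. By exchangeability, the limit in (A.3) for this $\psi$ is at most $\varepsilon^2$. Hence $J_1\le J(t)+\varepsilon^2$, which completes (a).

***Parts (b) and (c).*** With $\psi=1/d_t$, (A.3) says that the law of $y$ given $Y_-$ has expected Fisher information $o(p)$ relative to $N(0,d_t(S_-))$. By the logarithmic Sobolev inequality, the expected relative entropy is also $o(p)$. That relative entropy equals
$$-h(y\mid Y_-)+\tfrac12\mathbb E\log\det(2\pi d_t(S_-))+\tfrac12\mathbb E\operatorname{tr}[d_t(S_-)^{-1}T].$$
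Since $\mathbb E_t[\tau/d_t]=1$, (b) follows.

Next, let $\bar T$ be the conditional mean of $T$ given any data. Let $A$ be a symmetric function of those data with spectrum in $[a+t,b+t]$. Strong concavity of $\log\det$ gives
$$\frac{\mathbb E\|\bar T-A\|_F^2}{2(b+t)^2}\le\mathbb E\big[\log\det A+\operatorname{tr}(A^{-1}T)-p-\log\det\bar T\big].\tag{A.4}$$
Take the data to be $Y$, and $A=d_t(S)$. A new row has conditional entropy at most $\frac12\mathbb E\log\det(2\pi e\bar T)$. By (b) with $n+1$ rows, the right side of (A.4) is $o(p)$. This proves (c).

***Part (d).*** Let the parameters converge. The right side of (1) then converges locally uniformly for $m$ in the upper half-plane. If $\rho(\lambda)>0$, Hurwitz's theorem gives a root of the perturbed equation near $m(\lambda)$, also when $\lambda$ is slightly perturbed. This root is the boundary value of the perturbed Stieltjes transform, by the open mapping theorem and uniqueness in (1).

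Hence $\rho,d_t,k_t$ converge locally uniformly on $\{\rho>0\}$. If $\gamma>1$, then $m(0)$ converges too, being the unique positive solution of $\gamma\int\tau m/(1+\tau m)\,dH_t=1$. Scheffé's lemma and the boundedness of $d_t$ give (d). ∎

### A.2. Proof of Lemma 2

Let $A$ be one coordinate of $x$, let $V$ be any observation of the other coordinates, and let $g_1$ be an independent standard normal variable. The entropy power inequality and the weighted arithmetic–geometric mean inequality, applied conditionally on $V$, give
$$h(A+\sqrt t\,g_1\mid V)\ge q\,h(A\mid V)-c(q,t).$$
Adding $h(V)$ to both sides yields
$$(1-q)h(V)+q\,h(V,A)\le h(V,A+\sqrt t\,g_1)+c(q,t).$$
Start from $x+\sqrt t\,g$ and replace the noisy coordinates by randomly observed ones, one at a time. Apply the last inequality at each step, conditionally on the mask variables already chosen. ∎

## Appendix B. Proof of Theorem 3.1

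***A formula for $J$.*** We first derive an expression of a type familiar from matrix denoising [12, 14]. Put $\ell=\int\rho(\lambda)\lambda^{-1}d\lambda$. We have
$$m(z)=-\frac{(1-\gamma)_+}{z}+\gamma\int\frac{\rho(x)}{x-z}\,dx.$$
Antisymmetry of the Hilbert transform on $L^2$ gives $\int\rho\operatorname{Re}m=-(1-\gamma)_+\ell$. For $\gamma>1$ we also have $m(0)=\gamma\ell$. By (3), the definition of $J$ and the identity in Lemma 1(a) become
$$J=\int\lambda|m|^2\rho+(\gamma-1)_+^2\ell,\qquad J=4\int\lambda(\operatorname{Re}m)^2\rho+\big[(\gamma-1)^2-4(1-\gamma)_+^2\big]\ell.$$
Subtracting the second equation from four times the first gives
$$J(t)=\frac{4\pi^2\gamma^2}{3}\int\lambda\rho^3\,d\lambda+(1-\gamma)^2\int\frac\rho\lambda\,d\lambda.$$

Put $\beta=t^{-1/2}$. Let $Q_\beta(u)$, for $0<u<\min(1,1/\gamma)$, be the limiting quantile function of the positive singular values of $(\tilde G+\beta X)/\sqrt n$, each given mass $1/p$. The substitution $\lambda=tQ_\beta(u)^2$ yields
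$$tJ(t)=\int\Big[\frac{\pi^2\gamma^2}{3\,Q_\beta'(u)^2}+\frac{(1-\gamma)^2}{Q_\beta(u)^2}\Big]du.\tag{B.1}$$

***Increasing the signal widens every gap.*** The singular values are Lipschitz in $\beta$, and almost surely simple for each $\beta$. In the notation of (A.2),
$$\frac d{d\beta}\mathbb E\,s_i(\tilde G+\beta X)=\mathbb E[u_i^\top Xv_i]=\mathbb Ef_i.$$
The right side is nonnegative and nondecreasing in $i$. Integrate over $[\beta_1,\beta_2]$ and let $n\to\infty$. It follows that $Q_{\beta_2}-Q_{\beta_1}$ is nonnegative and nondecreasing outside a countable set. Thus $Q_{\beta_2}\ge Q_{\beta_1}$ and $Q_{\beta_2}'\ge Q_{\beta_1}'$ almost everywhere.

Both terms of (B.1) are therefore nonincreasing in $\beta$. The second decreases strictly, because $\gamma\ne1$ and $\int Q_\beta^2=1+\beta^2$. Hence $tJ(t)$ is strictly increasing. It is continuous by Lemma 1(d). Its range and the bounds on $t_*$ follow from (4). ∎

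## Appendix C. Proof of Theorem 3.3

### C.1. Preliminaries

Stam's inequality and Lemma 1(a) give $1/J(t+s)\ge1/J(t)+s$. The map $t\mapsto\theta(1/J(t)-t)$ is therefore nondecreasing. It is continuous, takes values in $[a\theta,\theta]$, and has $t_*$ as its only fixed point. Hence $t_j\downarrow t_*$.

For admissible $\varphi$ and $\eta>0$, there is a constant $C_\eta$ such that
$$\|Y\varphi(S(Y))-Y^\circ\varphi(S(Y^\circ))\|\le\eta+C_\eta\|Y-Y^\circ\|.\tag{C.1}$$
The same bound holds for $\big(p^{-1}\mathbb E\|\varphi(S(Y))-\varphi(S(Y^\circ))\|_F^2\big)^{1/2}$. To see this, apply $s\varphi(s^2)$ and $\varphi(s^2)$ to the symmetric matrix with off-diagonal blocks $Y/\sqrt n$ and $Y^\top/\sqrt n$. These functions are uniform limits of Lipschitz functions, and a Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm.

Centering gives $\|X^{\rm obs}-M\circ X\|^2=O(1/n)$. By (C.1), we may assume $X^{\rm obs}=M\circ X$. Define
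$$W_{ik}=\frac{M_{ik}-q}{\sqrt{q(1-q)}},\qquad V_j=X-\hat X_j.$$
Then
$$Y_j=X+\sqrt\theta\,W\circ V_j.\tag{C.2}$$
We must show that the last term acts as independent Gaussian noise, although $V_j$ depends on both $X$ and $W$.

Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian. Realize $U$ as the eigenvector matrix of an independent GOE matrix $B$ with unit off-diagonal variance, matching the ordered eigenvalues of $B$ and $\Sigma$. Polynomials are dense in $L^2$ of the semicircle law. Hence $\Sigma^{1/2}$ and $\Sigma$ can be approximated arbitrarily well, in normalized Frobenius mean square, by fixed polynomials in $B/\sqrt p$. Setting the diagonal of $B$ to zero does not affect this.

The entries of $G$ and $W$, and those of $B$ above the diagonal, are now independent and centered, with unit variance and bounded moments.

### C.2. A moment lemma

A *shape* is a finite connected multigraph whose vertices have type "row" or "column", with an ordered pair of distinct terminals. Edges of color $G$ or $W$ join a row to a column. Edges of color $B$ join two distinct columns. Two vertices are joined by at most one edge of each color.

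Put $n_x=n$ for a row vertex and $n_x=p$ for a column vertex. The matrix of a shape $\alpha$ is
$$A_\alpha(i,k)=\prod_{x\text{ nonterminal}}n_x^{-1/2}\ \sum_\phi\ \prod_{\text{edges }e}\zeta_{\phi(e)}.$$
Here $\phi$ ranges over injective labelings that respect types and send the terminals to $i,k$. The variable $\zeta_{\phi(e)}$ is the corresponding entry of $G$, $W$ or $B$.

A shape is *prime* if it has no cut vertex. A shape with a row and a column as terminals is *open* if no $W$-edge joins its terminals, and adding that edge makes it prime. A single $G$-edge is open. So is any series concatenation of at least two prime shapes that runs from a row to a column.

An *$n\times p$ polynomial* is a fixed linear combination of matrix products of that size, a product of $k$ factors being divided by $p^{(k-1)/2}$.

**Lemma 3.** *Let $Q$ be a fixed linear combination of matrices of open shapes, and let $Z=W\circ Q$.*

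*(a) $\|Q\|^2$ has a limit $v$. Also, $\|Z\|=\|Q\|$ and $\|(1-M)\circ Q\|^2=(1-q)\|Q\|^2$.*

*(b) Consider a square product of $k$ factors from $G,B,Z$ and their transposes. Its trace divided by $p^{1+k/2}$ converges in $L^2$ to a constant. The constant is unchanged if $Z$ is replaced by $\sqrt v\,\tilde G$.*

*(c) Every $n\times p$ polynomial in these matrices equals $cZ+Q_1+o(1)$ in $\|\cdot\|$. Here $c$ is a constant, $Q_1$ is a combination of matrices of open shapes, and $\langle Q_1,Z\rangle=0$.*

*Proof.* By injectivity, entry $(i,k)$ of the matrix of an open shape does not involve $W_{ik}$. This gives the two identities in (a) and the orthogonality in (c). Also, $Z$ is a combination of matrices of prime shapes.

***Counting labelings.*** Expand the expected normalized trace of a product of $k$ prime shape matrices. Group the terms by the pattern of coincidences among their labels. For a given pattern, let $F_1,\dots,F_k$ be the colored edge sets of the factors, and let $\Gamma$ be their connected union. The expectation vanishes unless every edge belongs to at least two of the sets.

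Let $r(F)$ be the number of edges in a spanning forest of $F$. The pattern has $O(p^{r(\Gamma)+1})$ labelings, and factor $l$ has $r(F_l)-1$ nonterminal vertices. Its contribution is therefore
$$O\big(p^{\,r(\Gamma)-\frac12\sum_lr(F_l)}\big).$$
The function $r$ is monotone and submodular, so Shearer's inequality gives $\sum_lr(F_l)\ge2r(\Gamma)$. Only patterns with equality survive.

***The equality case.*** Fix $l$. Apply Shearer's inequality to the function $F\mapsto r(F\cup F_l)-r(F_l)$ on the edges outside $F_l$. Combined with submodularity, this gives
$$\sum_ir(F_i)-2r(\Gamma)\ge\sum_{i\ne l}r(F_i\cap F_l)-r(F_l).$$
The intersections on the right cover $F_l$. Since $F_l$ is prime, $r(F)+r(F_l\setminus F)>r(F_l)$ for every nonempty proper subset $F$. In the equality case, exactly one intersection is therefore nonempty, and it is all of $F_l$.

Thus the factors form pairs with identical edge sets, and distinct pairs share no edge. The ranks of the pairs sum to $r(\Gamma)$, so the pairs are the blocks of $\Gamma$.

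Replace each factor by an arrow between its terminals. The arrows form a closed walk. Deleting the edges of a block separates all its vertices from one another, so the two arrows in that block are opposite. The walk therefore traverses each edge of a tree twice, and the pairing is noncrossing. Counting vertices shows that there are no further coincidences.

Conversely, each noncrossing pairing, together with a terminal-reversing isomorphism for each pair, gives one surviving pattern. Its contribution tends to $\gamma^{-s}$, where $s$ is the number of row vertices of the tree.

The limit thus depends on the shapes only through the numbers of isomorphisms between them. The case $k=2$ shows that $v$ exists and that a pair $Z,Z^\top$ has total weight $v$. No shape of $Z$ is isomorphic to a single $G$-edge or $B$-edge. Exactly the same rules apply to $\sqrt v\,\tilde G$, regarded as an edge of a new color.

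In a product of two traces, patterns with connected union contribute $O(1/p)$, and the others factor asymptotically. Hence the variances tend to zero. This proves (a) and (b).

***Part (c).*** Divide every factor by $\sqrt p$. For a product $w$, let $[w]$ be its restriction to labelings that are injective on the whole concatenated shape, with $[\varnothing]=I$. In the count above, this restriction removes exactly the pairings with a pair inside $w$. Indeed, a walk in a tree with distinct edges is a path.

Consider a trace containing $x[yw]$, where $x,y$ are single factors. A surviving pairing either pairs $x$ with $y$, or pairs $x$ outside $yw$. Any other choice would force a pair inside the bracket. Thus, for a constant $c_{xy}$, all limiting mixed moments of
$$x[yw]-[xyw]-c_{xy}[w]$$
vanish, including its normalized squared norm. By induction, every polynomial is a combination of brackets, up to $o(1)$. Each bracket of size $n\times p$ is either $Z$, or $G$, or a combination of concatenations of at least two prime shapes. The last two kinds are open. ∎

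### C.3. The induction

We claim that $\|V_j\|^2\to t_j/\theta$, and that for each $\varepsilon>0$ some combination $Q$ of open shape matrices satisfies $\limsup\|V_j-Q\|\le\varepsilon$. For $V_0=X$, this follows from C.1 and the expansion in Lemma 3(c), applied to polynomials in $G$ and $B$ alone.

Assume the claim for $j$. Choose such a $Q$, and a polynomial $X^\circ$ in $G,B$ within $\varepsilon$ of $X$. With $Z$ and $v$ as in Lemma 3, put
$$Y^\circ=X^\circ+\sqrt\theta\,Z,\qquad\tilde Y^\circ=X^\circ+\sqrt{\theta v}\,\tilde G.$$
Since $W$ is bounded, (C.2) shows that $Y^\circ$ is within $O(\varepsilon)$ of $Y_j$. Likewise, $\tilde Y^\circ$ is within $O(\varepsilon)$ of $\tilde Y_{t_j}$.

By Lemma 3(b), $S(Y^\circ)$ and $S(\tilde Y^\circ)$ have the same limiting moments. These are the moments of a compactly supported law, by the Gaussian operator norm bounds. An admissible $\varphi$ can therefore be replaced in both models by the same polynomial, with arbitrarily small mean squared error.

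Apply Lemma 3(b) again, and let $\varepsilon\to0$ using (C.1). All inner products among $X$, $Y_j$ and $Y_j\varphi(S_j)$ have the same limits as in the noisy model at level $t_j$. So do the normalized traces of $\varphi(S_j)$ and $\varphi(S_j)\Sigma$, which also converge in probability. This gives (8) and the stated covariance error. The stated imputation error follows from Lemma 3(a).

Now put $N_j=Y_j-X$ and $\xi_j=Y_jk_{t_j}(S_j)$. By (A.1) and Lemma 1(a),
$$\|N_j\|^2\to t_j,\qquad\|\xi_j\|^2\to J(t_j),\qquad\langle\xi_j,N_j\rangle\to t_jJ(t_j).$$
Since $V_{j+1}=\xi_j/J(t_j)-N_j$, we obtain
$$\|V_{j+1}\|^2\to\frac1{J(t_j)}-t_j=\frac{t_{j+1}}\theta,\qquad\langle V_{j+1},N_j\rangle\to0.\tag{C.3}$$

Given $\delta>0$, the approximations above provide, for sufficiently small $\varepsilon\le\delta$, a polynomial $P$ in $G,B,Z$ within $\delta$ of $V_{j+1}$. Write $P=cZ+Q_1+o(1)$ as in Lemma 3(c). Then
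$$\|cZ\|=\frac{|\langle P,Z\rangle|}{\|Z\|}+o(1)=O(\delta)+o(1),$$
by (C.3) and because $\|Z\|^2$ is close to $t_j/\theta\ge a$. Thus $Q_1$ is within $O(\delta)$ of $V_{j+1}$, which closes the induction. ∎

## Appendix D. Proof of Theorem 3.2

***The imputation error.*** Let $t_*(u)$ be the root of (5) at observation probability $u$, and put $v(u)=u\,t_*(u)/(1-u)$. Let $v_n(u)$ be the infimum in (7) at that probability. Both functions take values in $[a,b]$. The function $v$ is continuous, and $v_n$ is nonincreasing. Theorem 3.3 and the symmetry of the entries give
$$\limsup_nv_n(u)\le v(u)\quad\text{for every }u\in(0,1).\tag{D.1}$$

Let $h_n(u)$ be the entropy of the observed entries given the mask, divided by $np$. It is a polynomial in $u$. Its derivative is the conditional entropy of $X_{11}$ given the other observed entries and their positions. Since Gaussian laws maximize entropy at given variance, $h_n'(u)\le\frac12\log(2\pi e\,v_n(u))$.

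Write $t_*=t_*(q)$ and define
$$\delta_n=\frac{h(\tilde Y_{t_*})}{np}+c(q,t_*)-h_n(q).$$
Lemma 2 says that $\delta_n\ge0$. By de Bruijn's identity, Lemma 1(a) and the bound $\|\xi\|^2\le1/a$,
$$\frac{h(\tilde Y_{t_*})}{np}-h_n(1)\longrightarrow\frac12\int_0^{t_*}J(t)\,dt.$$
Therefore
$$2\delta_n\le\int_0^{t_*}J(t)\,dt+2c(q,t_*)+\int_q^1\log(2\pi e\,v_n(u))\,du+o(1).\tag{D.2}$$

By Theorem 3.1, for $t<t_*$ the set $\{u\in(q,1):t_*(u)<t\}$ has length $tJ(t)$. Fubini's theorem gives
$$\int_q^1\log t_*(u)\,du=(1-q)\log t_*-\int_0^{t_*}J(t)\,dt.$$
Also, $\int_q^1\log\frac u{1-u}\,du=-q\log q-(1-q)\log(1-q)$. Substituting these identities in (D.2) leaves
$$0\le2\delta_n\le\int_q^1\log\frac{v_n(u)}{v(u)}\,du+o(1).$$
The integrand is bounded, and its positive part tends to zero by (D.1). Hence
$$\delta_n\to0,\tag{D.3}$$
and $v_n\to v$ in measure on $(q,1)$. Since $q$ is arbitrary, $v_n$ is monotone and $v$ is continuous, the convergence is pointwise on $(0,1)$. This proves (7).

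***The entropy of one more sample.*** Keep $p$ and $q$ fixed, and vary the number $r$ of rows. Let $\alpha_r$ be the entropy of the observed entries given the mask. Let $\beta_r(t)$ be the entropy of the noisy data at level $t$, plus $rp\,c(q,t)$. Both sequences are concave in $r$, because the rows are exchangeable and conditioning reduces entropy. Lemma 2 gives $\alpha_r\le\beta_r(t)$ for every $t$.

Take $\gamma_1<\gamma$ close to $\gamma$, and put $n_1=\lfloor p/\gamma_1\rfloor$. Let $s$ be the root of (5) for the ratio $\gamma_1$. By (D.3), $\alpha_{n_1}=\beta_{n_1}(s)-o(p^2)$. Consequently,
$$\alpha_{n+1}-\alpha_n\ge\frac{\alpha_{n_1}-\alpha_n}{n_1-n}\ge\frac{\beta_{n_1}(s)-\beta_n(s)}{n_1-n}-o(p)\ge\beta_{n_1}(s)-\beta_{n_1-1}(s)-o(p).$$
Evaluate the last increment by Lemma 1(b), and let $\gamma_1\uparrow\gamma$. Lemma 1(d) and the uniqueness in Theorem 3.1 imply $s\to t_*$. We obtain
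$$\liminf\frac{\alpha_{n+1}-\alpha_n}p\ge\frac12\mathbb E_{t_*}\log(2\pi e\,d_{t_*})+c(q,t_*).\tag{D.4}$$

Let $\bar\Sigma$ be the posterior mean of $\Sigma$ given the $n$ incomplete rows. Given these rows, a new row is a Gaussian mixture with covariance $\bar\Sigma$. Apply Lemma 2 to it, followed by the Gaussian entropy bound:
$$\alpha_{n+1}-\alpha_n\le\tfrac12\mathbb E\log\det\big(2\pi e(\bar\Sigma+t_*I)\big)+p\,c(q,t_*).$$
With (D.4), this yields
$$\liminf\frac1p\mathbb E\log\det(\bar\Sigma+t_*I)\ge\mathbb E_{t_*}\log d_{t_*}.\tag{D.5}$$

***The algorithm approaches the posterior mean.*** Apply (A.4) to the incomplete data, with $t=t_*$ and $A=\hat\Sigma_j+t_*I$. The matrix $A^{-1}$ is an admissible function of $S_j$. By (8) and the definition of $d_{t_j}$ as a conditional mean,
$$p^{-1}\mathbb E\operatorname{tr}[A^{-1}(\Sigma+t_*I)]\to1.$$
Using (D.5), we get
$$\limsup\frac{\mathbb E\|\bar\Sigma-\hat\Sigma_j\|_F^2}p\le2(b+t_*)^2\Big[\mathbb E_{t_j}\log(d_{t_j}-t_j+t_*)-\mathbb E_{t_*}\log d_{t_*}\Big].$$
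The right side tends to zero as $j\to\infty$, by Lemma 1(d). The estimator $\bar\Sigma$ attains the infimum in (6), while $\hat\Sigma_j$ has limiting error $R(t_j)\to R(t_*)$. The triangle inequality proves (6). ∎

## Appendix E. Proof of Theorem 3.4

***Reduction to $S_0$.*** Put $\varepsilon=(\log p)/\sqrt p$. By concentration on the sphere, all entries of $\Sigma-(\operatorname{tr}\Sigma/p)I$ are $O(\varepsilon)$ with probability tending to one. By Bernstein's inequality and a union bound, the same holds for the errors of all available-case means and second moments. It also holds for the relative deviations of the pair counts from $nq^2$.

On this event, $u,w=1+O(\varepsilon)$ and $r=O(\varepsilon)$ in (9), uniformly over pairs. Every real root satisfies
$$x-r=(2-u-w)\frac x{1+x^2}.$$
This first gives $x=O(\varepsilon)$, and then $x-r=O(\varepsilon^2)$. Hence $\hat\sigma_{jk}=(S_0)_{jk}+O(\varepsilon^2)$ for $j\ne k$. On the diagonal, $\hat\sigma_{jj}\to1$ and $(S_0)_{jj}\to1+\theta$ uniformly. Since $p\varepsilon^4\to0$,
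$$p^{-1}\|\hat\Sigma^{\rm DPER}-(S_0-\theta I)\|_F^2\to0\quad\text{in probability.}$$

The function $\varphi$ is bounded and is a uniform limit of Lipschitz functions. The stated limit therefore follows from (8) with $j=0$. Its minimum is $R(\theta)$, attained at $\varphi(x)=d_\theta(x+\theta)-\theta$. The Wishart moments give $\mathbb E_t[\lambda\tau]=\mathbb E_t\tau^2$ and $\mathbb E_t\lambda^2=\mathbb E_t\tau^2+\gamma(1+t)^2$. Thus $\mathbb E_\theta(\lambda-\tau)^2=\gamma/q^2$.

***Strict inequalities.*** Suppose that $H$ is not a point mass. Then $\operatorname{Cov}_t(\lambda,d_t)=\operatorname{Var}(H)>0$, so $d_t(\lambda)$ is not constant. The first inequality in (4) is therefore strict. This gives $\theta J(\theta)>1-q$, and hence $t_*<\theta$.

Put $\delta=\theta-t_*$, and couple the noisy models by $\tilde Y_\theta=\tilde Y_{t_*}+\sqrt\delta\,G_1$, with $G_1$ an independent standard Gaussian matrix. Let $A$ and $A_1$ be the shrinkage estimators of $\Sigma$ at levels $t_*$ and $\theta$. By Lemma 1(c) and the orthogonality property of conditional means,
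$$R(\theta)-R(t_*)=\lim p^{-1}\mathbb E\|A-A_1\|_F^2.$$
Suppose that this limit is zero. Since $A_1$ commutes with $S(\tilde Y_\theta)$, the commutator $[A,S(\tilde Y_\theta)]$ then has mean squared Frobenius norm $o(p)$.

However, given $\tilde Y_{t_*}$, the term $\delta[A,S(G_1)]$ of this commutator is centered and even in $G_1$. It is therefore orthogonal to the other terms, which are constant or linear in $G_1$. If $a_1,\dots,a_p$ are the eigenvalues of $A$, then
$$\frac1p\mathbb E\big\|[A,S(G_1)]\big\|_F^2=\frac1{np}\mathbb E\sum_{i,k}(a_i-a_k)^2\longrightarrow2\gamma\operatorname{Var}_{t_*}(d_{t_*})>0.$$
This contradiction proves $R(t_*)<R(\theta)$. ∎
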